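\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\AAU}{\texttt{DSGD-AAU}\xspace}

\title{A Short Convergence Proof for Decentralized SGD\\ via Paths in Space and Time}
\author{Claude}
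\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Yan, Wang and Li gave a linear-speedup bound for \AAU, a decentralized
stochastic gradient method whose communication graph is chosen during training.
Bounds of this kind are usually proved by showing that products of consensus
matrices contract and then carrying the gradients through these products. We
replace both steps by one elementary lemma, whose proof expands a square and
applies the Cauchy--Schwarz inequality along a path. The resulting proof is
self-contained and never multiplies two consensus matrices. It gives their bound
for their whole range of learning rates, with smaller constants, and replaces
their exponential network constant by a polynomial one. As in the original
proof, the workers start in agreement and every worker's gradient is unbiased at
every iteration. We show that the bound is false without either convention, and
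prove what holds instead.
\end{abstract}

\section{Introduction}\label{sec:intro}

In decentralized stochastic gradient descent (SGD), $N$ workers train a common
model without a server. Each worker takes a gradient step on its own data and
averages the result with its neighbors \cite{nedic2009,lian2017}. To avoid
waiting for slow workers, Xiong, Yan, Wang and Li \cite{xiong} proposed \AAU, in
which the neighbors are chosen anew at each iteration. Their main theorem bounds
the mean squared gradient over $K$ iterations and leads to the rate
$\cO(1/\sqrt{NK})$ for smooth non-convex objectives.

The difficulty in such a theorem is to bound the disagreement among the workers.
A single communication graph may be disconnected, and only the union over a
window of $B$ iterations is known to be connected. The proofs we know have three
stages. First, products of consensus matrices are shown to contract disagreement
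\cite{nedic2009,noot2009}; this stage is often cited or assumed. Second, the
contraction is transferred to the actual iterates, either by unrolling the
recursion \cite{assran2019,koloskova2020,xiong} or by building a norm from an
infinite series of matrix products \cite{alghunaim2026}. Third, the result is
inserted into a descent inequality. The third stage, however, needs only the
\emph{sum} of the squared disagreements. \emph{Can this sum be bounded directly
from connectivity, with no contraction estimate?}

It can. We compare the parameter of each sender before an iteration with that of
each receiver after it. The weighted squares of these differences telescope, up
to a gradient term. Within a window, the same differences link any two workers
by a path, so they control the disagreement. Our contributions are as follows.

$\bullet$ We replace the first two stages by one deterministic inequality
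(Lemma~\ref{lem}). With the usual descent step, it gives a complete proof of the
main theorem of \cite{xiong} (Appendix~\ref{app:main}). The proof uses no mixing
theorem, spectral gap, unrolled recursion or geometric series.

$\bullet$ The same proof gives more. The network constant of \cite{xiong}, which
is at least $4^{NB}$, is replaced by one that is at most $N^3B^2$. The graphs may
also depend on the sampled gradients.

$\bullet$ We make explicit two conventions that the proof in \cite{xiong} uses,
concerning the starting points and the idle workers. Section~\ref{sec:conv}
shows that both are necessary and gives the bounds that hold without them. The
main proof does not depend on that section.

\section{Background}\label{sec:background}

\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, where $N\ge2$. Norms and inner products are
Euclidean for vectors and Frobenius for matrices. A bar denotes the average over
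the workers. A matrix $\bX=[\bx_1,\dots,\bx_N]\in\R^{d\times N}$ is
\emph{centered} if $\sum_j\bx_j=\mathbf 0$. In that case, expanding the squares
gives
\begin{equation}\label{eq:pairs}
\|\bX\|^2=\frac1{2N}\sum_{i,j}\|\bx_i-\bx_j\|^2 .
\end{equation}

Worker $j$ holds a differentiable, possibly non-convex loss $F_j:\R^d\to\R$. The
workers seek to minimize $F=\frac1N\sum_jF_j$, which attains its minimum at a
point $\bw^*$.

\section{\AAU}\label{sec:alg}

At iteration $k$, worker $j$ has a parameter $\bw_j(k)$ and a stochastic gradient
$\bg_j(k)$. These are the columns of $\bW(k)$ and $\bG(k)$. The algorithm selects
a set $\cE_k$ of undirected edges on $[N]$, forms a consensus matrix $\bP(k)$ from
it, and sets
\begin{equation}\label{eq:rec}
\bW(k+1)=\big[\bW(k)-\eta\,\bG(k)\big]\bP(k),\qquad k\ge0 .
\end{equation}
Here $\eta>0$ is the learning rate, $\bW(0)$ is deterministic, and the indexing
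is that of \cite[Algorithm~1]{xiong}. The rule that selects $\cE_k$ matters only
through the assumptions below.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Assumptions}

We use the five assumptions of \cite{xiong}. Let $\E_k$ denote expectation
conditional on the history before the gradients of iteration $k$ are drawn. This
history includes $\bW(k)$.

\begin{assumption}[Metropolis weights]\label{a:weights}
Let $p_i(k)$ be the degree of $i$ in $\cE_k$. For $i\ne j$, the entry $P_{i,j}(k)$
equals $1/(1+\max\{p_i(k),p_j(k)\})$ if $\{i,j\}\in\cE_k$, and $0$ otherwise. The
diagonal entries make each row sum to one.
\end{assumption}

\begin{assumption}[Connected windows]\label{a:conn}
For some integer $B\ge1$, the graph $([N],\bigcup_{t\in I}\cE_t)$ is connected
for every window $I=\{\ell B,\dots,(\ell+1)B-1\}$, $\ell=0,1,\dots$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
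Every $\nabla F_j$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}[Unbiased gradients]\label{a:unbiased}
Given the history, the workers sample independently, and
$\E_k\,\bg_j(k)=\nabla F_j(\bw_j(k))$ for all $j$ and $k$.
\end{assumption}

\begin{assumption}[Noise and heterogeneity]\label{a:var}
For all $j$, $k$ and $\bw$,
\[
\E_k\|\bg_j(k)-\nabla F_j(\bw_j(k))\|^2\le\sigma_L^2,
\qquad \|\nabla F_j(\bw)-\nabla F(\bw)\|^2\le\varsigma^2 .
\]
\end{assumption}

Assumption~\ref{a:unbiased} is written in the form in which the proof in
\cite{xiong} uses it: step $(a_3)$ there applies unbiasedness to all $N$ columns
of $\bG(k)$, and step $(c_2)$ adds their variances.

By Assumption~\ref{a:weights}, $\bP(k)$ is doubly stochastic and
$P_{i,i}(k)\ge1/(1+p_i(k))>0$. Let $\beta$ be the smallest positive entry that
occurs in any $\bP(k)$. Then $1/N\le\beta\le1/2$, since every edge has weight at
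most $1/2$. The graphs may be random and may depend on the gradients drawn so
far; $B$ and $\beta$ are then taken over all realizations. Our only network
constant is
\[
\tau:=N^2B^2/\beta\le N^3B^2 .
\]

\subsection{Convergence Analysis for \AAU}

Let $\Delta=F(\bar\bw(0))-F(\bw^*)$, and let $\bX(k)$ be the centered matrix with
columns $\bx_j(k)=\bw_j(k)-\bar\bw(k)$. Part (b) below is the main theorem of
\cite{xiong}, and part (a) is the stronger bound from which it follows.

\begin{theorem}\label{thm}
Let the iterates \eqref{eq:rec} satisfy Assumptions~\ref{a:weights}--\ref{a:var},
and let $K\ge1$.

\smallskip\noindent
\textup{(a)} If $\eta\le1/(4L\tau)$, then
\begin{equation}\label{eq:strong}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bar\bw(k))\|^2
\le\frac{2\Delta}{\eta K}+\frac{L\eta}{N}\sigma_L^2
+8L^2\tau^2\eta^2(\sigma_L^2+2\varsigma^2)+\frac{4L^2\tau}{NK}\|\bX(0)\|^2 .
\end{equation}
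\textup{(b)} Put $C=\frac{1+\beta^{-NB}}{1-\beta^{NB}}$ and
$q=(1-\beta^{NB})^{1/(NB)}$. If the workers start from a common point and
\begin{equation}\label{eq:rate}
\eta\le\min\left(\sqrt{\frac{(1-q)^2}{30C^2L^2N}+\frac{9N^4}{16}}-\frac{3N^2}{4},\ \frac1L\right),
\end{equation}
then
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bar\bw(k))\|^2
\le\frac{6\Delta}{\eta K}+\frac{(9L+2)\eta}{3N}\sigma_L^2+\frac{2\eta}{N}\varsigma^2 .
\end{equation}
\end{theorem}

\begin{remark}
The common start is not in the statement printed in \cite{xiong}. It enters the
proof there between steps $(b_2)$ and $(b_3)$, where the initial parameters are
discarded as negligible. Part (a) covers arbitrary starting points.
\end{remark}

The proof rests on the quantity
\begin{equation}\label{eq:D}
D(k):=\sum_{i,j}P_{i,j}(k)\,\|\bx_i(k)-\bx_j(k+1)\|^2 .
\end{equation}
The two vectors in each term are taken at \emph{consecutive} times. The terms
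with $i\neq j$ therefore cross a communication link, while the terms with $i=j$
follow one worker as it waits for its next link. Both kinds are evaluated on the
actual iterates, so the drift inside a window needs no separate estimate.

\begin{corollary}\label{cor}
Under Assumptions~\ref{a:weights}--\ref{a:var}, with a common start,
$\eta=\sqrt{N/K}$ and $K\ge64L^2\tau^4N^3$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(\bar\bw(k))\|^2
\le\frac{2\Delta+2L(\sigma_L^2+\varsigma^2)}{\sqrt{NK}} .
\]
\end{corollary}

\begin{remark}
Linear speedup thus sets in after a number of iterations polynomial in $N$ and
$B$. The threshold $30C^2L^2N^2$ stated in \cite{xiong} is exponential in $NB$.
\end{remark}

\section{Starting Points and Idle Workers}\label{sec:conv}

No proof of \eqref{eq:main} can avoid the two conventions above. Both examples
in this section use $d=1$ and exact gradients, so any $\sigma_L>0$ is admissible.

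\medskip\noindent\textbf{Starting points.}
Let two workers average at every iteration, with
$F_1(w)=F_2(w)=\frac12w^2+\frac12\max\{w,0\}^2$ and starting points $1$ and $-1$.
Then $\Delta=0$ and $\bar w(1)=-\eta/2$. For $K=2$, the left side of
\eqref{eq:main} is $\eta^2/8$. The right side is arbitrarily small, because
$\sigma_L$ and $\varsigma$ may be arbitrarily small. Unequal starting points
therefore require an extra term, such as the last one in \eqref{eq:strong}.

\medskip\noindent\textbf{Idle workers.}
The description of \AAU in \cite{xiong} sets $\bg_j(k)=\mathbf 0$ for workers
outside an active set $\cN(k)$. Such a column is in general not unbiased,
although the proof there treats it as unbiased. One might hope that
\eqref{eq:main} survives when the conditions on $\bg_j(k)$ are imposed only on
active workers. It does not.

Take $N=3$, $F_1(w)=F_3(w)=\frac12(w-1)^2$ and $F_2(w)=\frac12(w+1)^2$, so that
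$L=1$ and $\varsigma=4/3$. Start all workers at $0$ and activate the pairs
$\{1,2\}$ and $\{2,3\}$ alternately, so that $B=2$. The two active workers step to
$\eta$ and $-\eta$ and average back to $0$. All iterates remain $0$, and the left
side of \eqref{eq:main} is $F'(0)^2=1/9$. The right side tends to $0$ when
$K\to\infty$ and then $\eta\to0$.

The cause is that worker $2$ contributes twice as often as the others, a known
source of bias in federated and asynchronous learning \cite{wang2020,mahran2026}.
Under this weaker hypothesis an error of order $\varsigma^2$ is thus unavoidable.
Our argument gives convergence up to such an error.

\begin{proposition}\label{prop}
Fix nonempty sets $\cN(k)\subseteq[N]$, and put $a(k)=|\cN(k)|$ and
$M=\sum_{k<K}a(k)$. Let $\bg_j(k)=\mathbf 0$ for $j\notin\cN(k)$, and let
Assumptions~\ref{a:weights}--\ref{a:var} hold with the conditions on $\bg_j(k)$
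imposed only for $j\in\cN(k)$. With a common start and $\eta\le1/(8L\tau)$,
\[
\frac1M\sum_{k=0}^{K-1}a(k)\,\E\|\nabla F(\bar\bw(k))\|^2
\le\frac{4N\Delta}{\eta M}+\Big(\frac{2L\eta}{N}+20L^2\tau^2\eta^2\Big)\sigma_L^2+5\varsigma^2 .
\]
\end{proposition}

For $\varsigma=0$ and large $M$, the choice $\eta=N/\sqrt M$ gives the rate
$\cO(1/\sqrt M)$, where $M$ is the number of gradients computed.

\section{Related Work}\label{sec:related}

Nedi\'c and Ozdaglar \cite{nedic2009} proved the entrywise estimate for products
of consensus matrices that \cite{xiong} imports, and from which $C$ and $q$
arise. Linear speedup for non-convex objectives was shown by Lian et al.\
\cite{lian2017} on fixed graphs, and by Assran et al.\ \cite{assran2019} and
Koloskova et al.\ \cite{koloskova2020} on changing graphs. The rate is therefore
not new. For graphs chosen independently of the samples, polynomial network
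dependence also follows by combining \cite{koloskova2020} with \cite{noot2009}.
Our contribution is the proof.

\medskip\noindent\textbf{\textit{The closest arguments.}}
Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot2009} treat averaging
without gradients. They write the decrease of the variance as a sum of squares,
then sort the workers' values and examine cuts to obtain contraction over a
window. Lemma~\ref{lem} owes its use of the variance to them. Bounding a variance
by Cauchy--Schwarz along paths is the classical method for Poincar\'e
inequalities; see Diaconis and Stroock \cite{diaconis1991}. We apply it on the
time-expanded graph, through \eqref{eq:D}, to iterates that already contain the
gradients. We are not aware of an earlier analysis of decentralized SGD that does
this.

Koloskova et al.\ \cite{koloskova2020} assume contraction over windows and unroll
the recursion across them, as do Song, Huang and Pu \cite{song2026} for gradient
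tracking. Alghunaim \cite{alghunaim2026} avoids unrolling, for gradient tracking
with convex objectives. He uses a time-varying norm defined by a series of future
matrix products, and assumes deterministic matrices that contract over windows.
To reach Theorem~\ref{thm} by any of these methods, one must first derive the
contraction from Assumption~\ref{a:conn} and then transfer it to the iterates.
Lemma~\ref{lem} takes the place of both steps.

\medskip\noindent\textbf{\textit{Standard ingredients.}}
The descent step is the usual one \cite{ghadimi2013,lian2017}. It is also known
that a uniform heterogeneity bound lets one estimate the disagreement
independently of the optimization error \cite{yu2019,fainman2025}. Absorbing the
summed disagreement into itself is a small-gain argument, in the spirit of
\cite{nedic2017}.

\medskip\noindent\textbf{\textit{What longer proofs give.}}
We have not optimized $\tau$. The averaging time in \cite{noot2009} is of order
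$N^2B/\beta$, which is smaller by a factor $B$. The analysis in
\cite{koloskova2020} has a better network factor in the higher-order noise term,
and allows graphs that mix only in expectation. The theorem of \cite{xiong} needs
none of these refinements.

\section{Conclusion}

The convergence bound of \cite{xiong} follows from a telescoping sum, a path in a
connected graph and the descent inequality. The network enters through a single
deterministic lemma. That lemma holds for every realization of an adaptive
schedule, and it also handles unequal starting points and idle workers.

\appendix

\section{Proofs of Main Result}\label{app:main}

The only auxiliary result is Lemma~\ref{lem}, which is stated and proved in
Section~\ref{app:lemma}. All expectations below are finite, since
Assumptions~\ref{a:smooth} and~\ref{a:var} give $\E\|\bW(k)\|^2<\infty$ by
induction on $k$.

\subsection{Proof of Theorem~\ref{thm}}

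\begin{proof}
Put $\bv(k)=\nabla F(\bar\bw(k))$ and $S=\sum_{k<K}\|\bX(k)\|^2$, and let $\bU(k)$
have columns $\eta(\bg_j(k)-\bar\bg(k))$. Since $\bP(k)$ is doubly stochastic,
\eqref{eq:rec} splits into
\[
\bar\bw(k+1)=\bar\bw(k)-\eta\bar\bg(k),\qquad
\bX(k+1)=[\bX(k)-\bU(k)]\bP(k).
\]

\emph{Disagreement.} The mean minimizes the sum of squared distances, and
$\|\nabla F_j(\bw_j(k))-\bv(k)\|\le L\|\bx_j(k)\|+\varsigma$. Hence
\[
\E_k\|\bU(k)\|^2\le\eta^2\sum_j\E_k\|\bg_j(k)-\bv(k)\|^2
\le\eta^2\big(N\sigma_L^2+2N\varsigma^2+2L^2\|\bX(k)\|^2\big).
\]
Take expectations in Lemma~\ref{lem} and insert this bound. The coefficient of
$\E S$ on the right is $8L^2\tau^2\eta^2\le\frac12$, so
\begin{equation}\label{eq:S}
\E S\le4\tau\|\bX(0)\|^2+8\tau^2\eta^2NK(\sigma_L^2+2\varsigma^2).
\end{equation}

\emph{Descent.} Given the history, $\bar\bg(k)$ has mean
$\bh(k)=\frac1N\sum_j\nabla F_j(\bw_j(k))$ and variance at most $\sigma_L^2/N$.
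By smoothness and $L\eta\le1$,
\begin{align}
\E_kF(\bar\bw(k+1))-F(\bar\bw(k))
&\le-\eta\langle\bv(k),\bh(k)\rangle+\frac\eta2\|\bh(k)\|^2+\frac{L\eta^2\sigma_L^2}{2N}\nonumber\\
&=-\frac\eta2\|\bv(k)\|^2+\frac\eta2\|\bh(k)-\bv(k)\|^2+\frac{L\eta^2\sigma_L^2}{2N}.
\label{eq:descent}
\end{align}
Jensen's inequality gives $\|\bh(k)-\bv(k)\|^2\le L^2\|\bX(k)\|^2/N$. Taking
expectations and summing over $k<K$, we obtain
\[
\frac1K\sum_{k<K}\E\|\bv(k)\|^2\le\frac{2\Delta}{\eta K}+\frac{L\eta}{N}\sigma_L^2+\frac{L^2}{NK}\E S .
\]
With \eqref{eq:S}, this proves (a).

\emph{Constants.} Let $m=NB$. We have $m\le2^{m-1}\le\beta^{1-m}$,
$C\ge\beta^{-m}$ and $q\ge1-\beta^m$. Thus
$\tau=m^2/\beta\le\beta^{-2m}\le C/(1-q)$. Moving $3N^2/4$ to the left in
\eqref{eq:rate} and squaring therefore gives
\[
30NL^2\tau^2\eta^2+45N^3L^2\tau^2\eta\le1 .
\]
The first term shows that $\eta\le1/(4L\tau)$, so (a) applies. The second shows
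that $8L^2\tau^2\eta^2\le2\eta/(3N)$. As $\bX(0)=\mathbf 0$, the right side of
\eqref{eq:strong} is at most
\[
\frac{2\Delta}{\eta K}+\frac{(3L+2)\eta}{3N}\sigma_L^2+\frac{4\eta}{3N}\varsigma^2 ,
\]
which proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
The condition on $K$ says that $\eta\le1/(8L\tau^2N)$. Hence \eqref{eq:strong}
applies, and $8L^2\tau^2\eta^2\le L\eta/N$. Finally,
$1/(\eta K)=\eta/N=1/\sqrt{NK}$.
\end{proof}

\subsection{Auxiliary Lemma}\label{app:lemma}

\begin{lemma}\label{lem}
Let Assumptions~\ref{a:weights} and~\ref{a:conn} hold. Let $\bX(0)$ and
$\bU(0),\dots,\bU(K-1)$ be any centered matrices, and let
$\bX(k+1)=[\bX(k)-\bU(k)]\bP(k)$. Then
\[
S:=\sum_{k<K}\|\bX(k)\|^2\le2\tau\|\bX(0)\|^2+4\tau^2\sum_{k<K}\|\bU(k)\|^2 .
\]
\end{lemma}

\begin{proof}
Every $\bX(k)$ is centered. By appending steps with $\bU(k)=\mathbf 0$, we may
assume that $B$ divides $K$. We bound the quantities $D(k)$ of \eqref{eq:D} from
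below and from above.

\emph{A path.} Fix a window $I=\{s,\dots,s+B-1\}$. Form an undirected graph on
$[N]\times\{s,\dots,s+B\}$ by joining $(i,t)$ to $(j,t+1)$ whenever $t\in I$ and
$P_{i,j}(t)>0$. The positive diagonal entries link all copies of a worker, so
this graph is connected by Assumption~\ref{a:conn}. For $k\in I$, take a simple
path from $(i,k)$ to $(j,k)$. It has fewer than $N(B+1)\le2NB$ edges, and these
correspond to distinct terms of $\sum_{t\in I}D(t)$, each of weight at least
$\beta$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\bx_i(k)-\bx_j(k)\|^2\le\frac{2NB}{\beta}\sum_{t\in I}D(t).
\]
Then \eqref{eq:pairs} gives $\|\bX(k)\|^2\le\frac\tau B\sum_{t\in I}D(t)$. Summing
over $k\in I$ and over the windows yields $S\le\tau\sum_{k<K}D(k)$.

\emph{A square.} Expand \eqref{eq:D}, using that the rows and columns of $\bP(k)$
sum to one:
\begin{align*}
D(k)&=\|\bX(k)\|^2+\|\bX(k+1)\|^2-2\langle\bX(k)\bP(k),\bX(k+1)\rangle\\
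&=\|\bX(k)\|^2-\|\bX(k+1)\|^2-2\langle\bU(k)\bP(k),\bX(k+1)\rangle\\
&\le\|\bX(k)\|^2-\|\bX(k+1)\|^2+2\tau\|\bU(k)\|^2+\frac1{2\tau}\|\bX(k+1)\|^2 .
\end{align*}
The last line uses $2ab\le2\tau a^2+b^2/(2\tau)$ and
$\|\bU(k)\bP(k)\|\le\|\bU(k)\|$, which is Jensen's inequality. Summing over $k<K$,
\[
S\le\tau\sum_{k<K}D(k)\le\tau\|\bX(0)\|^2-\big(\tau-\tfrac12\big)\|\bX(K)\|^2
+2\tau^2\sum_{k<K}\|\bU(k)\|^2+\frac S2 .
\]
Since $\tau\ge\frac12$, the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{prop}}

\begin{proof}
Keep the notation of Appendix~\ref{app:main}, and put
$R=\sum_{k<K}a(k)\E\|\bv(k)\|^2$ and $\theta=L^2\tau^2\eta^2\le1/64$. For an active
worker, $\|\nabla F_j(\bw_j(k))\|\le L\|\bx_j(k)\|+\varsigma+\|\bv(k)\|$. Hence
\[
\E_k\|\bU(k)\|^2\le\eta^2\E_k\|\bG(k)\|^2
\le\eta^2a(k)\big(\sigma_L^2+3\varsigma^2+3\|\bv(k)\|^2\big)+3\eta^2L^2\|\bX(k)\|^2 .
\]
Lemma~\ref{lem} and $12\theta\le1/5$ give
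\begin{equation}\label{eq:idle}
L^2\E S\le5\theta\big(M\sigma_L^2+3M\varsigma^2+3R\big)
\le5\theta M\sigma_L^2+\tfrac14\big(M\varsigma^2+R\big).
\end{equation}
The average $\bar\bw(k)$ now takes a step of size $\eta a(k)/N\le1/L$ against the
mean of the active gradients. That mean has conditional variance at most
$\sigma_L^2/a(k)$, and its conditional expectation $\bh(k)$ satisfies
$\|\bh(k)-\bv(k)\|^2\le2L^2\|\bX(k)\|^2/a(k)+2\varsigma^2$. The computation
\eqref{eq:descent} therefore becomes
\[
\E_kF(\bar\bw(k+1))-F(\bar\bw(k))
\le\frac{\eta}{2N}\Big(-a(k)\|\bv(k)\|^2+2L^2\|\bX(k)\|^2+2a(k)\varsigma^2
+\frac{L\eta\,a(k)}{N}\sigma_L^2\Big).
\]
Taking expectations and summing over $k<K$ gives
\[
R\le\frac{2N\Delta}{\eta}+2L^2\E S+2M\varsigma^2+\frac{L\eta M}{N}\sigma_L^2 .
\]
Insert \eqref{eq:idle}, move $R/2$ to the left, and divide by $M/2$.
\end{proof}

\end{document}
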